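# Efficient Co-Training of Linear Separators against a Monotone Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether co-training survives an adversary who inspects the unlabeled sample and adds any number of pairs whose two views agree on the label. For homogeneous linear separators on centered data we show that it does, in polynomial time. Our algorithm uses one labeled example, and the number of clean pairs it needs is independent of the number of added pairs. Two lower bounds explain the assumptions. Without centering, learning from one label is impossible. If the adversary sees the labeled examples, nearly as many labels are needed as in supervised learning.

**Keywords:** co-training, monotone adversary, semidefinite programming, linear classifier.

## 1. Introduction

In co-training (Blum and Mitchell, 1998) every example comes in two views, and either view determines the label. An unlabeled example is therefore a constraint: the classifiers for the two views must agree on it. Satisfying such constraints with two linear separators is NP-hard in general, so efficient algorithms rely on the way the pairs are generated. Balcan and Blum (2010) learn linear separators from one labeled example when the views are independent given the label. Blum and Mansour (2017) allow *weak dependence* (Abney, 2002), where only a $\lambda$ fraction of the pairs have independent views. They assume homogeneous separators, a margin, and data centered at the origin.

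Weak dependence can be read as an adversary who supplies the remaining pairs. That adversary may rematch points, but it must preserve the distribution of each class in each view. A corpus pooled from many sources obeys no such rule. It may hold a small sample of the population we care about, together with a much larger amount of correctly matched data about other things.

We therefore ask whether *correct but irrelevant pairs can defeat efficient co-training*. A clean sample of $n$ pairs is drawn. An adversary sees it and adds as many pairs as it likes, anywhere in the space, provided the two views of each pair have the same label. The learner is not told which pairs are clean, and it is tested on the clean distribution. Every added constraint is true, so a learner that could find two separators agreeing on all the data would lose nothing. However, the added pairs may encode any satisfiable instance of the NP-hard problem. They can also break the algorithm of Blum and Mansour in three dimensions (Section 3).

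We give a deterministic polynomial-time algorithm for this setting. Under the margin and centering assumptions of Blum and Mansour, it learns from polynomially many clean pairs and one labeled example, however many pairs with that margin are added. It also tolerates arbitrary, possibly mismatched, pairs numbering an inverse-polynomial fraction of $n$. A second version needs no margin, provided every closed halfspace through the origin has non-negligible probability in the first view. In both versions the clean views may be weakly dependent. The algorithm never locates the clean pairs and never finds a consistent pair of separators. It learns a matrix-valued function of two points, and declares their labels equal when the matrix is positive definite.

There are two caveats, and we prove that neither can be dropped. The first is the assumption on the origin. Without it, added pairs make learning from one label impossible, although the clean problem is solved by Balcan and Blum. The second is that the adversary must not see the labeled example. If it sees the labeled data, then $n$ added pairs force $\Omega(d/\log n)$ labels in dimension $d$, even for a symmetric distribution with a margin.

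Adversaries restricted to seemingly helpful changes go back to Blum and Spencer (1995), and Feige and Kilian (2001) used semidefinite programming against them. Our adversary is the two-view analogue of the one that Larsen, Pabbaraju and Shetty (2026) study for supervised learning. They observe that uniform convergence is unaffected by added examples, which we use, and they ask for efficient algorithms in settings that depend on distributional assumptions. Carlini (2021) demonstrates attacks on semi-supervised learning through unlabeled data. List-decodable learning (e.g., Raghavendra and Yau, 2020) also treats a clean minority, with costs that grow as the clean fraction shrinks.

From Blum and Mansour we take the lifting of a pair to $x_1\otimes x_2$ and the use of opposite class means. Our constraints are of two standard kinds: products of inequalities (Sherali and Adams, 1990) and localizing matrices (Lasserre, 2001). The new step is to use the localizing matrix itself as the classifier.

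Section 2 defines the model. Section 3 explains the idea, Section 4 states the algorithm, and Section 5 analyzes it. Section 6 proves the two lower bounds.

## 2. Model

An example is a pair $(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Except in Theorem 15, coordinates are rationals with $L$-bit numerators and denominators, so distributions have finite support. Only the running time depends on $L$.

The clean distribution is $D=\alpha_{+1}D_{+1}+\alpha_{-1}D_{-1}$, where $D_y$ is the distribution of examples with label $y$ and $\alpha=\min_y\alpha_y>0$. We write $D_{y,i}$ for the marginal of $D_y$ on view $i$, and $P_i$ for the marginal of $D$. The means of $D_{y,1}$ and $D_{y,2}$ are $\mu_y$ and $\nu_y$.

### 2.1. Assumptions about the target and the distribution

**Assumption 1** *There are $w_1,w_2$ such that $y\,(w_i\cdot x_i)>0$ on the support of $D_{y,i}$, for all $y$ and $i$. Moreover, $D_y=D_{y,1}\times D_{y,2}$.*

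Assumption 1 holds throughout, and Corollary 13 extends the results to weak dependence. Let $f_i(x_i)=\mathrm{sign}(w_i\cdot x_i)$. We need one of the following two conditions on the origin.

**Definition 2** *$D$ is $\gamma$-centered if $\|w_i\|\le1$, if $\|x_i\|\le 1$ and $|w_i\cdot x_i|\ge\gamma$ on its support for both views, and if $\mu_{-1}$ is a negative multiple of $\mu_{+1}$.*

The last requirement holds when $P_1$ has mean zero. It is the semi-homogeneity condition of Blum and Mansour, taken on the whole first view.

**Definition 3** *$D$ is $\tau$-deep if $\Pr_{x_1\sim P_1}[u\cdot x_1\le0]\ge\tau$ for every $u$.*

Equivalently, the origin has Tukey depth at least $\tau$ in the first view. No margin is involved. If $P_1$ is symmetric about the origin, then $D$ is $1/2$-deep.

### 2.2. Assumptions about the adversary

A clean sample $C$ of $n$ pairs is drawn from $D$. The adversary knows $D$, the target, the algorithm and $C$. It gives the learner a multiset $S\supseteq C$ of any size $N$. The learner also receives one labeled example, drawn from $D$ independently of $S$.

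**Definition 4** *A pair is consistent if $(w_1\cdot x_1)(w_2\cdot x_2)>0$. The adversary is monotone if it adds only consistent pairs. When a margin $\gamma$ is assumed, all points must lie in the unit ball, and a pair is faulty if $(w_1\cdot x_1)(w_2\cdot x_2)<\gamma^2$.*

From $S$ alone we will learn a *comparator* $g(x_1,x_2)\in\{+1,-1\}$. Its error is measured on independently drawn views:
$$\mathrm{err}(g)=\Pr_{x_1\sim P_1,\;x_2\sim P_2}\big[g(x_1,x_2)\ne f_1(x_1)f_2(x_2)\big].$$

### 2.3. Notation

Let $m=d_1d_2$. We represent a pair by $e=x_1\otimes x_2\in\mathbb R^m$. Let $\mathcal T$ be the space of trilinear forms $T$ on $\mathbb R^m$ for which
$$T(a\otimes b,\;a'\otimes b',\;a''\otimes b'')$$
is symmetric in $a,a',a''$ and, *separately*, in $b,b',b''$. Its dimension is at most $m^3$, and it contains $(v_1\otimes v_2)^{\otimes3}$ for all $v_1,v_2$. We write $T[e]$ for the symmetric $m\times m$ matrix of the form $T(e,\cdot,\cdot)$.

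The empirical distribution of $C$ is $\hat D$. The notation $\tilde O$ hides factors polylogarithmic in $m$ and in the inverses of $\epsilon,\delta,\alpha,\gamma,\tau$. It hides no dependence on $N$ or $L$.

## 3. Algorithm: overview

Blum and Mansour find a matrix $M$ with $x_1^\top Mx_2$ positive on the sample. Such a matrix need not be negative on pairs with different labels, but centering makes it negative on some of them. They fix $x_1$, collect the second views on which $x_1^\top Mx_2<0$, and take the first views paired with these. With noticeable probability this gives a sample from one class. They then separate two such samples by a hyperplane.

Added pairs can spoil this. In $\mathbb R^3$, let the label $y$ be uniform and equal to the sign of the first coordinate. Let $x_1$ be $(y/2,1,0)$ or $(y/2,-1,2y)$ with equal probability, and let $x_2=(y/2,1,y)$. The first view has mean zero. The adversary adds many copies of all pairs $((y/2,u),(y/2,v))$ with $u,v\in\{(\pm1,0),(0,\pm1)\}$ and $u\cdot v\ge0$.

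The matrix $M=I$ has value at least $1/4$ on every pair in this data. It is also positive on half of the clean pairs of points with different labels, so its sign is a poor comparator. Moreover, for every first view $x_1$ there is a $v$ such that $M$ is negative on $x_1$ and both of $(\pm1/2,v)$. The partners of these two points include a point and its negative. Thus every collected set has the origin in its convex hull, and no two of them can be separated.

Our algorithm makes no use of partners. It fits a form $T\in\mathcal T$, a stand-in for $(w_1\otimes w_2)^{\otimes 3}$, that is positive on every *triple* of training pairs. Suppose that vectors $a_y$ and $b_y$ represent class $y$ in the two views, and that $a_{-y}=-a_y$. For centered data these are the normalized class means. Put $c_y=a_y\otimes b_y$. Exchanging two second views gives, for all $x_1,x_2$,
$$T(x_1\otimes x_2,\;c_y,\;c_y)\;=\;-\,T(x_1\otimes b_y,\;\;a_{-y}\otimes x_2,\;\;c_y).\tag{1}$$

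Now let $x_1$ have label $y$ and $x_2$ have label $-y$. Each argument on the right joins two vectors of the same class, so it behaves like a clean training pair. We therefore expect both sides of (1) to be negative.

We do not know $c_y$, and the added pairs prevent us from estimating it. But it occurs *twice* on the left of (1), so it witnesses that $T[x_1\otimes x_2]$ has a negative eigenvalue. This can be tested without knowing the witness. We also require $T[e]$ to be positive definite on the training pairs, and this carries over to fresh pairs with equal labels. The test belongs to a class of VC dimension $\tilde O(m^3)$ whatever the size of $S$, which is why $n$ does not depend on $N$.

## 4. Algorithm

The algorithm first computes a form $T$ and a shift $s$. For $\tau$-deep data it calls `FitTensor`, which has no parameters.

> Function `FitTensor`$(S)$
>
> Find $T\in\mathcal T$ such that
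> - $T(e,e',e'')>0$ for all $e,e',e''\in S$;
> - $T[e]\succ0$ for all $e\in S$.
>
> RETURN $(T,0)$.

For $\gamma$-centered data it calls `FitTensorSoft`, where $k\in\{1,\dots,N\}$ is an upper bound on the number of faulty pairs. Each member of the multiset $S$ has one slack variable, shared by all the constraints in which it appears.

> Function `FitTensorSoft`$(S,\gamma,k)$
>
> Find $T\in\mathcal T$ and $\xi_e\ge0$ such that
> - $\|T\|_F\le2$ and $\sum_{e\in S}\xi_e\le3k$;
> - $T(e,e',e'')\ge\gamma^6-\xi_e-\xi_{e'}-\xi_{e''}$ for all $e,e',e''\in S$;
> - $T[e]\succeq-\xi_eI$ for all $e\in S$.
>
> RETURN $(T,\gamma^6/4)$.

In both cases the comparator $g$ is the following function.

> Function `Compare`$(T,s,x_1,x_2)$
>
> IF $T[x_1\otimes x_2]+sI\succ0$ THEN RETURN $+1$ ELSE RETURN $-1$.

Given the labeled example $(x_1^\circ,x_2^\circ,y^\circ)$, the output is
$$h_1(x_1)=y^\circ g(x_1,x_2^\circ),\qquad h_2(x_2)=y^\circ g(x_1^\circ,x_2).$$

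## 5. Analysis

### 5.1. Analysis of `FitTensor` and `FitTensorSoft`

We use the ellipsoid method in the following form (Grötschel, Lovász and Schrijver, 1988). Suppose a convex set has a polynomial-time separation oracle and contains a ball of radius $2^{-t}$ within distance $2^t$ of the origin. Then a rational point of the set can be found in time polynomial in $t$ and the input size.

**Lemma 5** *If all pairs of $S$ are consistent, `FitTensor` finds a solution in polynomial time. If $\|w_1\|,\|w_2\|\le 1$ and at most $k$ pairs are faulty, so does `FitTensorSoft`.*

**Proof** Both feasible sets are convex. When a matrix constraint fails, Gaussian elimination gives a rational vector on which it fails, and hence a separating linear inequality. The other constraints are separated directly. It remains to exhibit the balls.

For `FitTensor`, consider the inequalities $f_i(x)\,(v_i\cdot x)\ge2^L+1$, where $x$ ranges over the $i$-th views in $S$. A multiple of $w_i$ satisfies them, so they have a solution $v_i$ of polynomial bit length. Let $V_i$ consist of $v_i$ and the $d_i$ vectors obtained by adding $1$ to one of its coordinates. Every $v\in V_i$ has $f_i(x)\,(v\cdot x)\ge1$ on these points.

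Let $G_i=\sum_{v\in V_i}vv^\top$. For every vector $u$ and coordinate $j$,
$$u^\top G_iu\ge(u\cdot v_i)^2+(u\cdot v_i+u_j)^2\ge u_j^2/2,$$
so $G_i\succeq I/(2d_i)$. Set $T_0=\sum_{v\in V_1,v'\in V_2}(v\otimes v')^{\otimes3}$. For $e,e',e''\in S$ we get
$$T_0(e,e',e'')\ge1,\qquad T_0[e]\succeq G_1\otimes G_2\succeq I/(4m).$$
The norms of $T_0$ and of the pairs are at most $2^{\mathrm{poly}(m,L)}$. Hence a ball of radius $2^{-\mathrm{poly}(m,L)}$ around $T_0$ is feasible.

For `FitTensorSoft`, take $T_0=(w_1\otimes w_2)^{\otimes3}$, which has norm at most $1$. It is feasible with $\xi_e=2$ on faulty pairs and $\xi_e=0$ on the others. After adding $1/(2N)$ to every $\xi_e$, any perturbation of $(T_0,\xi)$ of norm at most $1/(8N)$ remains feasible. ■

### 5.2. Analysis of the clean sample

A *halfspace* of $\mathbb R^m$ may be affine, open or closed, empty, or the whole space. A *rejection set* is a set $\{e: T[e]+sI\not\succ0\}$ with $T\in\mathcal T$ and $s\in\mathbb R$.

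**Definition 6** *The sample $C$ is $(\beta,\epsilon)$-good if $D(H)\le2\hat D(H)+\beta$ for every halfspace $H$, and $D(F)\le2\hat D(F)+\epsilon/4$ for every rejection set $F$.*

This is a property of $C$ alone, so the adversary cannot affect it.

**Lemma 7** *A sample of size $\tilde O(m/\beta+m^3/\epsilon)$ is $(\beta,\epsilon)$-good with probability at least $1-\delta$. Suppose it is good, and let $B\subseteq(\mathbb R^m)^r$ be a set that becomes a halfspace whenever all but one of its $r$ arguments are fixed. Then*
$$D^r(B)\le2^r\hat D^r(B)+(2^r-1)\beta.\tag{2}$$

**Proof** For a class of VC dimension $v$, a sample of size $O((v\log(2/\beta)+\log(2/\delta))/\beta)$ gives $D\le2\hat D+\beta$ on the whole class with probability $1-\delta/2$. This is the relative deviation bound of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

Halfspaces have VC dimension $m+1$. A class with $p$ real parameters, defined by a Boolean formula in $t$ polynomial inequalities of degree at most $q$, has VC dimension $O(p\log(2qt))$ (Goldberg and Jerrum, 1995). By Sylvester's criterion, rejection sets have $p\le m^3+1$, $t=m$ and $q\le2m$. This proves the first claim.

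For (2), let $p_j=(\hat D^j\times D^{r-j})(B)$. Fix all arguments except number $j+1$, apply Definition 6, and average. This gives $p_j\le2p_{j+1}+\beta$, and (2) follows by induction. ■

### 5.3. Analysis of `Compare` with a margin

Let $q_y$ be the probability that $g(x_1,x_2)=+1$ for independent $x_1\sim D_{y,1}$ and $x_2\sim D_{-y,2}$. The restriction of $P_1\times P_2$ to equal labels is $\sum_y\alpha_y^2D_y$, which is at most $D$. Hence every comparator satisfies
$$\mathrm{err}(g)\le D(g=-1)+\alpha_{+1}\alpha_{-1}(q_{+1}+q_{-1}).\tag{3}$$

**Lemma 8** *Let $D$ be $\gamma$-centered, and put $\theta=\gamma^6/8$ and $\beta=\alpha\theta\epsilon/28$. Suppose $C$ is $(\beta,\epsilon)$-good and $n\ge288k/(\alpha\theta^2\epsilon)$. Then, for every $S\supseteq C$, every solution of `FitTensorSoft` gives $\mathrm{err}(g)\le\epsilon$.*

**Proof** Let $\kappa$ be the fraction of pairs in $C$ with $\xi_e>\theta$. Then
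$$\kappa\le\frac{3k}{\theta n}\le\frac{\alpha\theta\epsilon}{96}.$$
The shift is $s=2\theta$, so $g=+1$ on all other pairs of $C$. Thus $D(g=-1)\le2\kappa+\epsilon/4\le\epsilon/2$.

Let $B$ be the set of triples on which $T<5\theta$. Three pairs of $C$ with slack at most $\theta$ have $T\ge8\theta-3\theta$. So $\hat D^3(B)\le3\kappa$, and (2) gives
$$D^3(B)\le24\kappa+7\beta\le\alpha\theta\epsilon/2.$$

The class means are nonzero because of the margin. Put $a_y=\mu_y/\|\mu_y\|$ and $b_y=\nu_y/\|\nu_y\|$. Then $a_{-y}=-a_y$, and $c_y=a_y\otimes b_y$ is a unit vector.

Fix $x_1$ in the support of $D_{y,1}$ and $x_2$ in the support of $D_{-y,2}$. Draw $z_2\sim D_{y,2}$, $z_1\sim D_{-y,1}$ and $e\sim D_y$ independently, and let
$$Z=T(x_1\otimes z_2,\;z_1\otimes x_2,\;e).$$
By multilinearity, Assumption 1 and (1),
$$E[Z]=T(x_1\otimes\nu_y,\;\mu_{-y}\otimes x_2,\;\mu_y\otimes\nu_y)=-\rho\,T(x_1\otimes x_2,c_y,c_y),$$
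where $\rho=\|\nu_y\|^2\|\mu_y\|\|\mu_{-y}\|\in(0,1]$.

Suppose $g(x_1,x_2)=+1$. Then $T(x_1\otimes x_2,c_y,c_y)>-2\theta$, so $E[Z]<2\theta$. On the other hand, $Z\ge-2$ and $5\theta\le1$, so
$$E[Z]\ge5\theta-3\Pr[Z<5\theta].$$
It follows that $\Pr[Z<5\theta]>\theta$.

Now draw $x_1\sim D_{y,1}$ and $x_2\sim D_{-y,2}$ as well. The three arguments in $Z$ then have distribution $D_y\times D_{-y}\times D_y$. This component has weight $\alpha_y^2\alpha_{-y}\ge\alpha\,\alpha_{+1}\alpha_{-1}$ in $D^3$. Summing over $y$,
$$\alpha\theta\cdot\alpha_{+1}\alpha_{-1}(q_{+1}+q_{-1})\le D^3(B)\le\alpha\theta\epsilon/2.$$
The lemma follows from (3). ■

### 5.4. Analysis of `Compare` without a margin

Without a margin, a linear function can be positive on almost all of a class and still be negative at its mean. We need different representatives. Say that a vector $a$ *$\eta$-represents* a distribution $Q$ if, for every $u$,
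$$u\cdot a\le0\quad\Longrightarrow\quad\Pr_{x\sim Q}[u\cdot x\le0]\ge\eta .$$
The next lemma adapts the centerpoint theorem of Rado (1946). Its purpose is to choose the two representatives in the first view opposite to each other.

**Lemma 9** *Let $D$ be $\tau$-deep with $\tau>0$, and put $\tau_1=\tau/(d_1+1)$ and $\tau_2=1/(d_2+1)$. There are vectors $a_y,b_y$ with $a_{-y}=-a_y$ such that $a_y$ $\tau_1$-represents $D_{y,1}$ and $b_y$ $\tau_2$-represents $D_{y,2}$.*

**Proof** Define
$$U_y=\Big\{u:\Pr_{x\sim D_{y,1}}[y\,(u\cdot x)\le0]<\tau_1\Big\}.$$
These sets contain $w_1$, and they are open because the support is finite. We claim that the convex hull of $U_{+1}\cup U_{-1}$ misses the origin.

Otherwise, Carathéodory's theorem gives $\sum_jt_ju_j=0$ with at most $d_1+1$ terms, where $t_j>0$ and $u_j\in U_{y_j}$. Let
$$u=\sum_{j:\,y_j=+1}t_ju_j=\sum_{j:\,y_j=-1}t_j(-u_j).$$
For each label $y$ that occurs among the $y_j$, a union bound gives $\Pr_{D_{y,1}}[u\cdot x\le0]<\tau$. If only one label occurs, then $u=0$ and this probability is $1$, a contradiction. If both occur, then $\Pr_{P_1}[u\cdot x\le0]<\tau$, contradicting Definition 3.

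The convex hull is open, so there is a vector $a$ with $u\cdot a>0$ throughout it. Put $a_y=ya$. If $u\cdot a_y\le0$ then $yu\notin U_y$, which says that $\Pr_{D_{y,1}}[u\cdot x\le0]\ge\tau_1$.

For the second view, let $U=\{u:\Pr_{D_{y,2}}[u\cdot x\le0]<\tau_2\}$. This set is open and contains $yw_2$. By a union bound, any $d_2+1$ of its members have positive inner product with a common point. So its convex hull misses the origin, and we choose $b_y$ with $u\cdot b_y>0$ for all $u\in U$. ■

**Lemma 10** *Let $D$ be $\tau$-deep, and suppose $C$ is $(\beta,\epsilon)$-good for $\beta=\epsilon\tau_1\tau_2/12$. Then, for every $S\supseteq C$, every solution of `FitTensor` gives $\mathrm{err}(g)\le\epsilon$.*

**Proof** Since $g=+1$ on $C$, the first term of (3) is at most $\epsilon/4$. We show that the second is at most $\epsilon/2$. It is always at most $2\alpha$, so we may assume $\alpha>\epsilon/4$.

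Take the vectors of Lemma 9. Let $\phi$ be any bilinear function and let $y,y'$ be labels. Replacing one representative at a time by a random point shows that
$$\phi(a_y,b_{y'})\le0\quad\Longrightarrow\quad\Pr_{z_1\sim D_{y,1},\,z_2\sim D_{y',2}}[\phi(z_1,z_2)\le0]\ge\tau_1\tau_2.\tag{4}$$

Fix $y$ and put $c_y=a_y\otimes b_y$. For $e,e'\in C$, the linear function $T(e,e',\cdot)$ is positive on $C$. It is therefore nonpositive with $D$-probability at most $\beta$. If it were nonpositive at $c_y$, then (4) would make this probability at least $\alpha_y\tau_1\tau_2>\beta$. Hence $T(e,e',c_y)>0$ for all $e,e'\in C$. By (2),
$$\Pr_{e,e'\sim D}[T(e,e',c_y)\le0]\le3\beta.\tag{5}$$

Draw $x_1\sim D_{y,1}$ and $x_2\sim D_{-y,2}$. If $g(x_1,x_2)=+1$, the left side of (1) is nonnegative, so
$$T(x_1\otimes b_y,\;a_{-y}\otimes x_2,\;c_y)\le0.$$
In that case (4) shows that, with probability at least $\tau_1\tau_2$ over $z_1\sim D_{-y,1}$ and $z_2\sim D_{y,2}$,
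$$T(x_1\otimes z_2,\;z_1\otimes x_2,\;c_y)\le0.$$
Unconditionally, $(x_1,z_2)$ and $(z_1,x_2)$ are independent draws from $D_y$ and $D_{-y}$. So (5) gives $\alpha_{+1}\alpha_{-1}\,q_y\,\tau_1\tau_2\le3\beta$. Summing over $y$ bounds the second term of (3) by $6\beta/(\tau_1\tau_2)=\epsilon/2$. ■

### 5.5. Correctness and complexity

**Theorem 11** *Let $D$ be $\gamma$-centered. A clean sample $C$ of size*
$$n=\tilde O\!\left(\frac{(d_1d_2)^3}{\epsilon}+\frac{d_1d_2}{\alpha\epsilon\gamma^6}+\frac{k}{\alpha\epsilon\gamma^{12}}\right)$$
*has the following property with probability at least $1-\delta$. For every $S\supseteq C$ with at most $k$ faulty pairs, `FitTensorSoft` runs in time polynomial in its input size and yields a comparator of error at most $\epsilon$.*

**Proof** Combine Lemmas 5, 7 and 8. ■

**Theorem 12** *Let $D$ be $\tau$-deep. A clean sample $C$ of size*
$$n=\tilde O\!\left(\frac{(d_1d_2)^3}{\epsilon}+\frac{(d_1d_2)^2}{\tau\epsilon}\right)$$
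*has the following property with probability at least $1-\delta$. For every $S\supseteq C$ whose pairs are consistent, `FitTensor` runs in time polynomial in its input size and yields a comparator of error at most $\epsilon$.*

**Proof** Combine Lemmas 5, 7 and 10. ■

`FitTensor` is told nothing about $D$. So if $S$ pools consistent pairs from many sources with a common target, one run is accurate on every deep source with conditionally independent views that contributed a good sample.

**Corollary 13** *In either theorem, replace $\epsilon$ by $\epsilon\delta/4$ and $\delta$ by $\delta/2$. Then, with probability at least $1-\delta$, each $h_i$ has error at most $\epsilon$ under $P_i$. The same holds, with $O((n+\log(1/\delta))/\lambda)$ clean pairs and failure probability $2\delta$, if the independence in Assumption 1 is replaced by $\lambda$-weak dependence, that is, $D_y\ge\lambda\,D_{y,1}\times D_{y,2}$.*

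**Proof** The labeled example is independent of $g$. Given $g$, the expected error of each $h_i$ is therefore exactly $\mathrm{err}(g)$. When $\mathrm{err}(g)\le\epsilon\delta/4$, Markov's inequality bounds the failure probability of each $h_i$ by $\delta/4$.

Under weak dependence, $D$ is a mixture that gives weight $\lambda$ to $D'=\sum_y\alpha_yD_{y,1}\times D_{y,2}$. With probability at least $1-\delta$, at least $n$ draws come from this component. Regard the first $n$ of them as $C$, and attribute all other draws to the adversary. The distributions $D$ and $D'$ have the same class probabilities and class marginals. Hence Definitions 2 and 3, the error of $g$, and the argument above are unchanged. ■

## 6. Lower bounds

Both bounds hold for learners with unlimited running time. Errors refer to the hypothesis for the second view.

### 6.1. The assumption on the origin

**Theorem 14** *Let $n\ge2$ and $0\le\tau\le1/(100(n+1))$. Consider any learner that receives $n$ clean pairs and one labeled example. There are a $\tau$-deep distribution with $\alpha=1/2$ and a monotone adversary adding $O(n^2)$ pairs for which its expected error is at least $1/5$. The instance can be taken in dimension $3$, or in dimension $O(\log n)$ with margin $1/10$ on all points.*

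Thus the dependence on $\tau$ in Theorem 12 is optimal up to logarithmic factors. Also, if the condition on the means is dropped from Theorem 11, then exponentially many clean pairs in the dimension are needed, even at constant margin.

**Proof** Let $J=100(n+1)$. We need points $v_1,\dots,v_J$ such that, for each $t$, some homogeneous separator is negative on $v_t$ and positive on all the others. There are two choices.

- In $\mathbb R^3$, take $v_j=(1,j,j^2)$ and the linear function with values $(j-t)^2-1/2$.
- Take unit vectors $u_j$ with pairwise inner products at most $1/2$. Scaled random sign vectors provide these in dimension $O(\log J)$. Let $v_j=\frac12(u_j,1)$. The unit vector $\frac45(-u_t,\frac34)$ has margin $1/10$.

Choose $t$ uniformly and use its separator in both views. Let $Q_{-1}$ be the point mass at $v_t$, and let $Q_{+1}$ be uniform on the other points. Writing $\bar Q$ for the reflection of $Q$ through the origin, set
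$$D_{y,1}=(1-\tau)Q_y+\tau\bar Q_{-y},\qquad D_{y,2}=Q_y.$$
Then $P_1=(1-\tau)P_2+\tau\bar P_2$. A closed halfspace through the origin contains $x$ or $-x$ for every $x$, so $D$ is $\tau$-deep. The adversary adds copies of each pair $(v_j,v_j)$ until it occurs exactly $n$ times.

Compare this with an ideal experiment in which no point is reflected, and positive examples draw their views from all $J$ points. The two experiments can be coupled to agree except with probability $(n+1)(\tau+2/J)\le0.03$.

In the ideal experiment, $S$ consists of $n$ copies of every pair $(v_j,v_j)$, together with the positive examples whose views differ. This is independent of $t$. With probability $1/2$ the labeled example is positive, and then the learner's whole input is independent of $t$.

A fixed hypothesis that labels a fraction $p$ of the $J$ points negative has error $\frac12p+\frac12(1-p)=\frac12$ on average over $t$. So the expected error in the real experiment is at least $1/4-0.03>1/5$. Some value of $t$ attains this bound. ■

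### 6.2. The secrecy of the labeled examples

Here we allow real coordinates.

**Theorem 15** *There is a constant $K$ with the following property. Let $n\ge2$, $\ell\ge1$ and $d_1=d_2=d\ge K\ell\log n$. Consider any learner that receives $n$ clean pairs and $\ell$ labeled examples, all of which the adversary sees. There are a distribution and a monotone adversary adding at most $n$ pairs for which its expected error is at least $1/3$. The distribution is $1/2$-deep and $\gamma$-centered with $\gamma=1/(200\sqrt d)$, and no added pair is faulty.*

For comparison, $O(d)$ labeled examples achieve this error with no unlabeled data.

**Proof** Let $U$ be uniform on the unit sphere. We use three standard estimates, for a fixed unit vector $w$:

1. $U(|w\cdot x|\le t)\le t\sqrt d$.
2. $U(|w\cdot x|\ge t)\le2\exp(-dt^2/2)$.
3. The projection of $w$ on a uniformly random $\ell$-dimensional subspace has squared length above $16\ell/d$ with probability at most $\exp(-6.1\ell)$ (Dasgupta and Gupta, 2003, Lemma 2.2).

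Let $U_w$ be $U$ conditioned on $|w\cdot x|\ge2\gamma$. By the first estimate, the conditioning removes mass at most $0.01$, so $U_w\le\frac{100}{99}U$. Draw $w_1,w_2$ independently from $U$. Let $D$ have balanced classes, with $D_{y,i}$ equal to $U_{w_i}$ conditioned on label $y$. Its marginals are symmetric, so it is $1/2$-deep and $\gamma$-centered.

Let $\Pi_i$ be the projection on the span of the $i$-th views of the labeled examples, and let $R_i=2\Pi_i-I$. This orthogonal map is its own inverse and fixes the labeled points. The adversary adds
$$RC=\{(R_1x_1,R_2x_2):(x_1,x_2)\in C\},$$
unless one of these pairs is faulty, in which case it adds nothing.

*The adversary almost always adds $RC$.* Given $w_i$, the $i$-th views of the labeled examples have joint distribution at most $(100/99)^\ell U^\ell$. By the third estimate, $\|\Pi_iw_i\|^2\le16\ell/d$ for both views, except with probability $2\exp(-6)<0.005$. Assume this. Given the target, $C$ is independent of the labeled examples. By the second estimate, each of its $2n$ points $x_i$ has $|\Pi_iw_i\cdot x_i|>\gamma/2$ with probability at most
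$$3\exp\!\left(-\frac{d^2\gamma^2}{128\,\ell}\right)=3\exp(-\Omega(d/\ell)).$$
For large $K$, the probability that any point does so is at most $0.005$. If none does, then for every clean pair with label $y$,
$$y\,(w_i\cdot R_ix_i)=2y\,(\Pi_iw_i\cdot x_i)-y\,(w_i\cdot x_i)\le-\gamma .$$
Both views change label and keep margin $\gamma$, so no pair of $RC$ is faulty. At a cost of $0.01$ in expected error, we may now analyze the experiment in which $RC$ is always added.

*The learner cannot tell the target from its reflection.* Given the labeled examples $(x_1^j,x_2^j,y^j)$, the vectors $w_1,w_2$ are independent, and $w_i$ is uniform on
$$\{w:\ \|w\|=1,\ y^j(w\cdot x_i^j)\ge2\gamma\text{ for all }j\}.$$
This set is invariant under $R_i$. Hence $(w_1,w_2,C)$ and $(R_1w_1,R_2w_2,RC)$ have the same conditional distribution. They also produce the same multiset $C\cup RC$. So the learner's hypothesis has the same expected error under $U$ against $w_2$ as against $R_2w_2$.

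With probability at least $0.99$ we have $w_2\cdot R_2w_2=2\|\Pi_2w_2\|^2-1\le-0.9$, for large $K$. The two separators then disagree on $U$-mass at least $\arccos(-0.9)/\pi>0.85$, so the two errors of any hypothesis sum to at least $0.85$. The expected error under $U$ is therefore at least $0.42$. Passing to $U_{w_2}$ and to the real adversary costs at most $0.02$, which leaves more than $1/3$. Some fixed $w_1,w_2$ attain this bound. ■

## 7. Open problems

Our hypotheses are defined by matrix inequalities. Can an efficient learner output a linear separator in this model? Relabeling $S$ with our hypothesis does not suffice, since we have no guarantee on the added points.

We also do not know whether the $(d_1d_2)^3$ term in the clean sample size is needed by efficient algorithms, or how far the tolerance of order $\alpha\epsilon\gamma^{12}n$ faulty pairs can be raised.
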